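# Language Identification with One Mark per Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive examples alone are too weak for identification in the limit of many natural language collections. Charikar, Kleinberg and Pabbaraju showed that every countable collection becomes identifiable once each prefix of each example carries one of $k+1$ colors, where $k$ is the alphabet size. We prove their theorem in a few lines. The $i$-th language marks position $i$ of its traces. A learner that sees a mark reads off the answer. If no mark ever appears, the target is finite, so it eventually equals the set of examples seen. The proof uses two colors and no lemmas, and it covers finite and infinite languages with the same coloring. The argument also handles a bounded number of corruptions per trace, still with two colors.

## 1 Introduction

In the model of Gold (1967), an adversary chooses a target $K$ from a known list of languages $L_1,L_2,\dots$ and presents its strings in any order. After each string, a learner guesses an index. The learner *identifies $K$ in the limit* if all but finitely many of its guesses name $K$. This is impossible already for the regular languages, and Angluin (1980) determined exactly when it can be done.

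**Color traces.** Recent work avoids this obstacle by annotating the examples. Peng, Saberi and Velegkas (2026) supply the computation of an accepting machine, and Bhattamishra, Hahn and Kanade (2026) supply the possible next symbols. Charikar, Kleinberg and Pabbaraju (2026a) gave a formulation that needs no machine. A *trace coloring function* $c$ maps strings to a finite palette, and the *color trace* of a string $x$ of length $n$ lists the colors of its prefixes:

$$\operatorname{trace}_c(x)=\bigl(c(\varepsilon),c(x_{\le 1}),\dots,c(x_{\le n})\bigr).$$

Each candidate $L$ has its own function $c_L$, and examples arrive with their traces under $c_K$. The main theorem of Charikar et al. says that for every countable collection over a $k$-letter alphabet, some choice of these functions with $k+1$ colors permits identification.

**The present work: A proof without elimination.** The original proof first constructs colorings that separate each language from its proper supersets. It then shows that the learner eventually eliminates every wrong candidate listed before the target. We need neither step, because a position in a trace is a natural number, and so a single marked position can name the target.

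**Identification when the mark is missing.** The apparent difficulty is that the strings of the target may all be too short to reach its marked position. But there are only finitely many such strings. The mark can therefore be missing only when the target is finite, and finite languages can be learned without any annotation.

### 1.1 Main Results

**Theorem 1 (Identification in the Limit with Two Colors).** *For every countable language collection $\mathcal C$ over an alphabet of finite size $k\ge1$, there are trace coloring functions $\{c_L\}_{L\in\mathcal C}$ with palette $\{0,1\}$ under which $\mathcal C$ is identifiable in the limit.*

Since $2\le k+1$, this contains the main theorem of Charikar et al. (2026a), "Identification in the Limit with $k+1$ Colors." Two colors are optimal by Gold's negative result. Our contribution is the proof, as two-color bounds were already known (see Section 1.2).

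Repeating the mark protects it against errors.

**Theorem 2 (Two Colors for Corrupted Traces).** *For every integer $\ell\ge0$, the colorings in Theorem 1 can be chosen so that $\mathcal C$ remains identifiable when up to $\ell$ colors in each trace are flipped adversarially.*

For comparison, the Robust Coloring Lemma of Charikar et al. (2026a) uses $\max(8\ell+4,\,8k^{2\ell+1})$ colors.

Theorem 1, like the original statement, chooses the colorings after the collection is given, and our proof uses this freedom. The original construction has the further property of being *collection-independent*: $c_L$ depends on $L$ alone. Section 4 gives a slightly longer proof with that property. It also shows that no collection-independent rule can take the shortcuts used for Theorem 1.

### 1.2 Related Work

Charikar et al. (2026a) color a prefix by counting the letters that can follow it on the way to a string of $L$, adding one if the prefix is itself in $L$. Their Coloring Lemma uses monotonicity and a case analysis to separate nested languages. An Angluin-style characterization then supplies the learner. We bypass both results and do not reprove them. That paper also notes that a constant color can announce which of finitely many subcollections contains the target. Using a position in place of a color lets us announce one of infinitely many indices.

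Charikar, Kleinberg and Pabbaraju (2026b) show that two colors suffice for infinite languages, even with *terminal* colorings, where only the last color of each trace is shown. Their collection-dependent construction (Proposition 4.1) is the closest to ours. It runs through all nested pairs of languages, reserves a fresh separating string for each pair, and applies the characterization. Their footnote 2 gives finite languages a third color, on which the learner guesses the set of examples seen. Together these prove the $k+1$ bound for $k\ge2$. We keep this guess for finite languages, which goes back to Gold. We drop the pairwise construction, the characterization and the third color.

Mehrotra, Saberi, Velegkas and Yi (2026, Theorem 3.9) give a collection-independent trace coloring with two colors, exploiting the fact that long strings carry many colors. It makes every countable collection of infinite languages *non-uniformly* identifiable, meaning that the number of distinct examples needed is bounded independently of their order. We compare with their stated result rather than the details of its proof, and we claim no priority for the palette size, with or without finite languages. Proposition 8(a) shows that no collection-independent rule, including theirs, always lets the learner read off an infinite target from finitely many examples.

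Hiding an index in the data is an old idea in inductive inference. It appears in the self-describing functions of Blum and Blum (1975), and it is the kind of collusion that the teaching model of Goldman and Mathias (1996) is designed to exclude. Our observation is that an index written in unary along a trace fails to arrive only when Gold's learner for finite languages succeeds.

## 2 Background and a Motivating Example

Fix an alphabet $\Sigma$ of finite size $k\ge1$. A language is a non-empty subset of $\Sigma^*$. A collection $\mathcal C$ is given as a finite or infinite list $L_1,L_2,\dots$, possibly with repetitions. The *index* of $L\in\mathcal C$ is the least $i$ with $L_i=L$.

An *enumeration* of $K$ is a sequence $x_1,x_2,\dots$ of strings of $K$ in which every string of $K$ occurs. At time $t$ the learner receives $(x_t,\operatorname{trace}_{c_K}(x_t))$ and outputs a number $i_t$. The collection is *identifiable in the limit* if one learner achieves $L_{i_t}=K$ for all large $t$, for every $K\in\mathcal C$ and every enumeration of $K$.

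We write $S_t=\{x_1,\dots,x_t\}$. Positions in a trace are numbered from $0$, so position $n$ holds the color of the prefix of length $n$.

**Example 3 (A Chain of Finite Languages).** Let $L_1=\{a\}^*$, and let $L_i=\{\varepsilon,a,\dots,a^{i-1}\}$ for $i\ge2$. Gold's chain argument, recalled in Appendix A, shows that this collection is not identifiable without traces.

Now let $L_i$ mark position $i$. If the target is $L_1$, then any non-empty example reveals this: for instance, $aaa$ has trace $(0,1,0,0)$. If the target is $L_i$ with $i\ge2$, then no string reaches position $i$, and the learner sees only zeros. It succeeds anyway by guessing $S_t$.

## 3 The Index Coloring

The strategy of Example 3 works for every collection.

**Theorem 1 (restated).** *For every countable language collection $\mathcal C$ over an alphabet of finite size $k\ge1$, there are trace coloring functions $\{c_L\}_{L\in\mathcal C}$ with palette $\{0,1\}$ under which $\mathcal C$ is identifiable in the limit.*

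**Proof.** For the language $L$ with index $i$, set

$$c_L(w)=\mathbb 1\bigl[\,|w|=i\,\bigr].$$

The learner follows two rules.

1. If some trace seen so far has a $1$ in position $j$, output $j$.
2. Otherwise, output the index of $S_t$ (or $1$, if $S_t\notin\mathcal C$).

Let the target $K$ have index $i$. A $1$ can occur only in position $i$, so if one ever appears, the learner outputs $i$ from then on. If none ever appears, then every string of $K$ has length less than $i$, so $K$ is finite. Hence $S_t=K$ for all large $t$, and Rule 2 outputs $i$. ∎

This completes the proof of the main theorem. Nothing below is needed for it.

**Remark 4 (Membership Queries Suffice).** The theorem is information-theoretic, but the original learner can be implemented with access to the colorings and to membership queries. Ours needs only the latter. Replace Rule 2 by the following: output the least $j\le t$ with $\{x\in L_j:|x|\le t\}=S_t$, or $1$ if there is none.

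This affects only the case in which no mark appears, where $K$ is finite. For large $t$ we have $S_t=K$, and $i$ passes the test. Each of the finitely many $L_j$ with $j<i$ differs from $K$ on some string, so it fails the test for all large $t$.

**Remark 5 (Sample Bound and Regular Languages).** There are $1+k+\dots+k^{i-1}$ strings of length less than $i$, and the learner is correct whenever $|S_t|$ exceeds this number. Thus identification is also non-uniform in the sense of Mehrotra et al. (2026).

If $L$ is regular, then $c_L$ comes from coloring the states of an automaton for $L$. Run any DFA for $L$ alongside a length counter that stops at $i+1$, and give color $1$ to the states in which the counter equals $i$.

### 3.1 Extension to Corrupted Traces

Here the budget $\ell$ is known in advance. The adversary may flip up to $\ell$ entries of each trace, but may not alter the strings.

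**Theorem 2 (restated).** *For every integer $\ell\ge0$, the colorings in Theorem 1 can be chosen so that $\mathcal C$ remains identifiable when up to $\ell$ colors in each trace are flipped adversarially.*

**Proof.** Divide the positions into consecutive blocks $B_1,B_2,\dots$ of size $2\ell+1$. For the language $L$ with index $i$, set $c_L(w)=\mathbb 1[\,|w|\in B_i\,]$. The learner outputs $j$ if some trace seen so far has more than $\ell$ ones in $B_j$. Otherwise it follows Rule 2.

Let $K$ have index $i$. No trace has more than $\ell$ ones in a block other than $B_i$, so if the test ever succeeds, the learner outputs $i$ from then on. Every string of length at least $\max B_i$ makes the test succeed. If it never succeeds, then $K$ is therefore finite, and Rule 2 outputs $i$ for all large $t$. ∎

### 3.2 Extension to Terminal Colors

The index can also be conveyed by the number of marked examples. This removes the third color from the collection-dependent terminal result of Charikar et al. (2026b).

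**Proposition 6 (One Bit per Example).** *The colorings in Theorem 1 can be chosen so that the learner reads only the last color of each trace.*

**Proof.** Let $L$ have index $i$. If $|L|\ge i$, let $c_L$ equal $1$ on exactly $i$ strings of $L$ and $0$ elsewhere. If $|L|<i$, let $c_L$ be identically $0$. The learner counts the distinct examples whose last color is $1$. It outputs the count if this is positive, and follows Rule 2 otherwise.

Let $K$ have index $i$. If $|K|\ge i$, the count reaches $i$ and stays there. Otherwise the count stays at $0$ and $K$ is finite, so Rule 2 outputs $i$ for all large $t$. ∎

## 4 Collection-Independent Traces

When $c_L$ must be fixed before the collection is known, there is no index to write down. The trace can instead spell out the membership table of $L$, after which Gold's identification by enumeration applies.

We include this version for completeness and do not claim it as new. Its conclusion for infinite languages is due to Charikar et al. (2026b) and Mehrotra et al. (2026), and the construction may well coincide with that of the latter. The flag for finite languages follows footnote 2 of the former.

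**Proposition 7 (A Collection-Independent Coloring).** *There is one assignment of two-color trace coloring functions to all languages over $\Sigma$ under which every countable collection is identifiable in the limit.*

**Proof.** List $\Sigma^*$ as $s_1,s_2,\dots$, and set

$$c_L(\varepsilon)=\mathbb 1[L\text{ is infinite}],\qquad c_L(w)=\mathbb 1[s_{|w|}\in L]\quad\text{for }w\ne\varepsilon.$$

If the first trace begins with $0$, then $K$ is finite and the learner follows Rule 2. Otherwise, let $m$ be the greatest length of an example seen so far. The traces reveal which of $s_1,\dots,s_m$ lie in $K$. The learner outputs the least $j$ such that $L_j$ agrees with $K$ on these strings.

The index of $K$ always qualifies. Since $K$ is infinite, $m\to\infty$. Each of the finitely many earlier languages differs from $K$ on some $s_n$, and is excluded once $m\ge n$. ∎

This proof has two ingredients that the proof of Theorem 1 avoids. The learner searches among candidates even when the target is infinite, and the coloring asks a question about all of $L$. Both are forced by collection independence.

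A *sample* of $L$ is a finite set of pairs $(x,\operatorname{trace}_{c_L}(x))$ with $x\in L$. Call an assignment $L\mapsto c_L$ *finitely determined* if for all $L$ and $w$ there is a finite $Q\subseteq\Sigma^*$ such that $c_{L'}(w)=c_L(w)$ whenever $L'\cap Q=L\cap Q$. This holds whenever one deterministic procedure computes each color from finitely many membership queries to $L$.

**Proposition 8 (The Cost of Collection Independence).** *Fix a finite palette.*

*(a) For every assignment $L\mapsto c_L$ on all infinite languages, some countable collection of infinite languages has a member $K$ such that every sample of $K$ is also a sample of a different member.*

*(b) For every finitely determined assignment $L\mapsto c_L$ on all languages, some countable collection is not identifiable in the limit.*

The proof is in Appendix A. Under the index coloring, by contrast, one long example determines an infinite target, and each color is computed from the index without any query to the language.

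## 5 Conclusion and Discussion

Identification with color traces follows from two facts: a long trace has room to name the target, and a language with no long strings is finite.

The index coloring says nothing about the structure of a language, so it is not a model of comments or chains of thought. The coloring of Charikar et al. (2026a) is more informative in this respect, since the color of a prefix depends only on its continuations in the language. Our proof shows that identifiability by itself does not require such structure. Any lower bound above two colors must therefore restrict the colorings or ask for more than identification.

## Appendix A: Omitted Proof from Section 4

**Proof of Proposition 8.**

**Part (a).** There are only countably many possible samples. Hence only countably many infinite languages have a sample shared by no other infinite language. There are uncountably many infinite languages, so some infinite $K$ has no such sample. For each sample of $K$, choose an infinite language other than $K$ that shares it. These languages, together with $K$, form the required countable collection.

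**Part (b).** Let $F_1=\{\varepsilon\}$. Given the finite language $F_n$, let $Q_n$ be the union of the finite sets that determine $c_{F_n}(w)$, as $w$ ranges over the finitely many prefixes of strings of $F_n$. Choose

$$y_n\notin F_n\cup Q_1\cup\dots\cup Q_n$$

and put $F_{n+1}=F_n\cup\{y_n\}$. Let $F=\bigcup_n F_n$, which is infinite. The set $F\setminus F_n=\{y_m:m\ge n\}$ is disjoint from $Q_n$. Therefore every string of $F_n$ has the same trace under $c_F$ as under $c_{F_n}$.

We finish with Gold's chain argument. Suppose that a learner identifies $\{F,F_1,F_2,\dots\}$. In phase $n$, the adversary cycles through the strings of $F_n$, with their traces under $c_F$. If this phase lasted forever, the whole input would be a correctly annotated enumeration of $F_n$. So at some time after the first full cycle of the phase, the learner guesses $F_n$. The adversary then begins phase $n+1$.

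The resulting input is a correctly annotated enumeration of $F$ on which the learner is wrong infinitely often, a contradiction. ∎
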